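# Parameter-free optimization at the Hellinger rate under an unknown local geometry and an unknown noise law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We maximize a function on a cube from $n$ evaluations. Near one global maximizer, its suboptimality gap is assumed to lie within a constant factor of an unknown *envelope*, which may be any finite composition of analytic and continuous semialgebraic maps. This allows degenerate maxima, cusps, curved ridges and continua of maximizers. First, without noise, a parameter-free algorithm that only compares values has regret $e^{-\Omega(n)}$ on every such function. Second, we adapt to an arbitrary unknown law of i.i.d. noise. The regret is $\widetilde O(n^{-1/2})$ with no moment assumption, $\widetilde O(1/n)$ for uniform noise, and $e^{-\widetilde\Omega(n)}$ whenever the law has an atom. Third, we identify the complexity of the problem. Let $H(t)$ be the largest Hellinger distance between the noise and its shifts by at most $t$. Accuracy $\varepsilon$ requires order $\sum_{2^{-h}\ge\varepsilon}H(2^{-h})^{-2}$ evaluations, even when the law is known. Our algorithm matches this up to logarithmic factors for a broad class of laws, including all log-concave laws and finite mixtures of the usual parametric families.

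**Keywords:** global optimization, comparison feedback, semialgebraic geometry, noise adaptation

## 1. Introduction

A learner wants to maximize $f:\mathcal X=[0,1]^D\to\mathbb R$. It chooses $x_1,\dots,x_n$ sequentially, observes $y_j=f(x_j)+\xi_j$, and recommends a point $x(n)$. We treat two kinds of feedback.

**Deterministic feedback.** Every $\xi_j$ is zero.

**Stochastic feedback.** The $\xi_j$ are i.i.d. with an unknown law $P$, which need not have a mean, a density or any symmetry.

We write $f^\star=\max f$ and $\Delta(x)=f^\star-f(x)$. The simple regret is $r_n=\Delta(x(n))$.

**Prior work.** Optimization under unknown local smoothness was developed through SOO (Munos, 2011), StoSOO (Valko et al., 2013) and POO (Grill et al., 2015). Our starting point is the work of Bartlett, Gabillon and Valko (2019). Their rates depend on the near-optimality dimension $d$ of $f$ relative to a fixed hierarchical partition. Without noise, their algorithm SequOOL has regret $e^{-\widetilde\Omega(n)}$ if $d=0$ and $\widetilde O(n^{-1/d})$ otherwise. Their algorithm StroquOOL adapts to an unknown noise range $b$, with regret $\widetilde O((b^2/n)^{1/(d+2)})$ when the noise dominates.

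Some methods learn the partition, using axis-parallel boxes (Bull, 2015) or a linear subspace (Sunkara and Tripathy, 2025). Exponential convergence from comparisons is known under strong convexity (Jamieson et al., 2012) and for certain scaling-invariant functions (Auger and Hansen, 2016). For general semialgebraic functions, the classical analysis of local descent gives an exponential rate only when the Łojasiewicz exponent is at most $1/2$ (Attouch and Bolte, 2009).

**Existing tools.** The standard route to $d=0$ is to bound $\Delta$ above and below by multiples of $\|x-x^\star\|^\alpha$ (Valko et al., 2013). In statistics, the difficulty of estimating a shift is measured by a Hellinger modulus (Donoho and Liu, 1991). Compton and Valiant (2025) study when that modulus can be attained in location estimation.

**New challenges.** Two limitations remain.

- *Geometry.* Very simple functions have $d>0$. A quadratic in one variable plus a quartic in another is an example (Section 3.3). For such functions the guarantee of SequOOL is only polynomial.
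- *Noise.* The range says little about how informative an observation is. Random signs, uniform noise and noise with a smooth density can have the same range and lead to three different optimal rates.

**Main results.** We remove both limitations under one local assumption on $f$ (Assumption 1). Every analytic function and every continuous semialgebraic function satisfies it.

| noise | SequOOL, StroquOOL | this paper, under Assumption 1 |
|---|---|---|
| none | $\widetilde O(n^{-1/d})$, or $e^{-\widetilde\Omega(n)}$ if $d=0$ | $e^{-\Omega(n)}$ |
| random signs | $\widetilde O(n^{-1/(d+2)})$ | $e^{-\widetilde\Omega(n)}$ |
| uniform | $\widetilde O(n^{-1/(d+2)})$ | $\widetilde O(1/n)$ |
| Gaussian | $\widetilde O(n^{-1/(d+2)})$ | $\widetilde O(n^{-1/2})$ |
| Cauchy | no guarantee | $\widetilde O(n^{-1/2})$ |

Theorem 1 gives the first row. Theorem 2 gives the other rows with a single algorithm, and applies to every law $P$. Theorems 3 and 4 show that each row is optimal, up to logarithmic factors in the number of evaluations. The noise adaptation also carries over to the smoothness assumption of Bartlett et al., for every $d$ (Proposition 1).

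**Algorithmic contributions and origin of the ideas.** Our algorithm maintains a *norm on polynomials*, which records how large each polynomial is on the good points seen recently. This norm defines a bounded number of curved cells. The boundary of a sublevel set of the envelope lies in the zero set of a polynomial, and this forces some cells to lie entirely inside the sublevel set, however thin it is. The points found in those cells tell us where the next level lies.

The volume argument comes from the ellipsoid method (Yudin and Nemirovski, 1976). Learning a metric from the best-ranked points is the principle of CMA-ES (Hansen and Ostermeier, 2001), and Malherbe et al. (2016) use polynomial ranking rules. For the noise, we compare square roots of interval frequencies, as Compton and Valiant (2025) do in one-sample estimation. Optimization needs only *differences* of values, so a second sample can replace their symmetry assumption.

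## 2. Envelope, assumption, cells, and noise moduli

**Envelopes.** A *box* is a product of closed intervals with rational endpoints, contained in $\mathcal X$. Its sides may have length zero. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities.

A function $g$ on a box $U$ is *elementary* if $g=F_r\circ\dots\circ F_1$, where each $F_i$ is either a continuous semialgebraic map between Euclidean spaces, or real-analytic near $F_{i-1}\circ\dots\circ F_1(U)$. Formulas built from arithmetic, $\exp$, $\sin$, $\max$, absolute values, roots and singular values are elementary, provided denominators do not vanish. So are the usual losses of networks with ReLU, sigmoid or softmax layers.

**Assumption 1.** *There are a box $U$ containing a global maximizer of $f$, an elementary function $g$ on $U$, and $\kappa\ge1$ such that*
$$g(x)/\kappa\le\Delta(x)\le g(x)\qquad\text{for all }x\in U.$$

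The learner knows none of $U,g,\kappa$. The function $f$ may be discontinuous and may oscillate freely between the two bounds. Outside $U$ it is unrestricted.

**Lemma 1.** *After shrinking $U$, changing $g$ and multiplying $\kappa$ by $4$, we may take $g$ continuous and semialgebraic. The new box and envelope depend only on the old ones.*

From now on $(U,g,\kappa)$ has this form.

**Cells.** Fix a box $B$, a degree $k\ge1$ and an integer $A\ge2$. Let $V$ be the space of polynomial functions on $B$ of degree at most $k$, and set
$$m=\dim V,\qquad \theta=\frac1{m!\,(mA)^m},\qquad \eta=\frac{\theta}{mA}.$$
Every norm $\|\cdot\|$ on $V$ has an *Auerbach basis* $q_1,\dots,q_m$. This means that $\|q_i\|=1$, and that $p=\sum_i a_iq_i$ implies $|a_i|\le\|p\|$ for all $i$. The *cells* of the norm are the connected components of the sets
$$\{x\in B:\ |q_i(x)|\le A\text{ and }\lfloor q_i(x)/\eta\rfloor=z_i\text{ for all }i\},\qquad z\in\mathbb Z^m.$$
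If $x$ and $y$ lie in the same cell, then for all $p\in V$,
$$|p(x)|\le mA\|p\|,\qquad |p(x)-p(y)|\le(\theta/A)\|p\|.\tag{1}$$
The number of cells is bounded by a constant $N$ that depends only on $(D,k,A)$, and not on the norm (fact F4 in Appendix A).

*Updating* the norm with a finite set $S$ means replacing it by
$$\|p\|'=\max\Big\{\theta\|p\|,\ \max_{x\in S}|p(x)|\Big\},$$
where an empty maximum is zero.

**Noise moduli.** Let $P_s$ be $P$ shifted by $s$, and let $\mathsf h(s)^2=1-\int\sqrt{dP\,dP_s}$. With $I$ ranging over all intervals, including points and half-lines, define
$$H(t)=\sup_{|s|\le t}\mathsf h(s),\qquad \lambda(s)=\sup_I\Big|\sqrt{P(I+s)}-\sqrt{P(I)}\Big|,\qquad \psi(t)=\inf_{|s|\ge t}\lambda(s)^2.$$
Both $\mathsf h$ and $\lambda$ are even and subadditive. Hence $H(jt)\le jH(t)$ for integers $j\ge1$, and $\psi(t/2)\ge\psi(t)/4$. For $0<\varepsilon\le1/2$, our two complexities are
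$$\mathcal H(\varepsilon)=\sum_{h\ge0:\ 2^{-h}\ge\varepsilon}\frac1{H(2^{-h})^2},\qquad \Psi(\varepsilon)=\sum_{h\ge0:\ 2^{-h}\ge\varepsilon}\frac1{\psi(2^{-h})}.$$

## 3. Deterministic optimization with an exponential rate for every envelope

### 3.1 The HullOpt algorithm

A finite set $S$ *spans* the current norm if $\max_{x\in S}|p(x)|\ge\theta\|p\|$ for all $p\in V$. Fix an enumeration of the countably many triples $(B,k,A)$.

> **HullOpt.** For $i\le\log_2 n$, run the following with the $i$-th triple and $\lfloor n2^{-i}\rfloor$ evaluations.
>
> **Initialization:** $\|p\|=\max_B|p|$, and threshold $v=-\infty$.
>
> **For** $h=1,2,\dots$, while budget remains and there is at least one cell:
>
> 1. Evaluate a set $X$ consisting of one point from each cell.
> 2. List the points of $X$ with value above $v$ as $x_1,x_2,\dots$, best first.
> 3. If the list does not span, let $S$ be the whole list. Otherwise take its shortest spanning prefix $x_1,\dots,x_j$, and set $S=\{x_1,\dots,x_{j-1}\}$ and $v=f(x_j)$.
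> 4. Update the norm with $S$.
>
> **Output** the best point evaluated in any run.

The values of $f$ enter only through comparisons.

### 3.2 Analysis of HullOpt

The proofs are in Appendices A and B. Take $B=U$. For $p\in V$, $t>0$ and $\tau\in(0,\infty]$, write
$$N_t(p)=\sup\{|p(x)|:x\in U,\ g(x)<t\},\qquad [p]_\tau=\sup\{|p(x)|:x\in U,\ \Delta(x)\le\tau\}.$$
Fix a basis $e_1,\dots,e_m$ of $V$. The next lemma collects all the geometry that we need.

**Lemma 2.** *There are a degree $k$, constants $t_0\in(0,1)$ and $\Lambda,\beta\ge1$, polynomials $Q_t\in V$, and curves $\gamma_1,\dots,\gamma_m:(0,t_0]\to U$ such that, for all $t\in(0,t_0]$, $p\in V$ and $i\le m$:*

- *(a) $N_{32\kappa t}(p)\le\Lambda N_t(p)$ and $\max_U|p|\le\Lambda N_{t_0/2}(p)$;*
- *(b) $Q_t$ vanishes on $\{g=t\}$, while $g(\gamma_i(t))<t$ and $|Q_t(\gamma_i(t))|>N_t(Q_t)/2$;*
- *(c) $\sup_{0<s\le t}|p(\gamma_i(s))|\le\Lambda\sup_{t/2\le s\le t}|p(\gamma_i(s))|$;*
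- *(d) $|\det(e_l(\gamma_i(t)))_{l,i}|\ge t^\beta$.*

The *good run* uses the box $U$, this degree $k$, and $A=\lceil2\Lambda\rceil$. Put $\sigma(\tau)=\min\{\tau/4,t_0\}$. A norm is *valid at level $\tau$* if, for all $p\in V$,
$$\|p\|\le[p]_\tau,\qquad\text{and}\qquad |p(\gamma_i(s))|\le A\|p\|\ \text{ for all $i$ and all }0<s\le\sigma(\tau).\tag{2}$$
The first condition makes the cells fine enough. The second makes them cover the curves, which the algorithm never sees. The initial norm is valid at level $\infty$.

**Lemma 3.** *In the good run, let the norm be valid at level $\tau$. Let $0<\tau'\le\tau$ satisfy $\theta\|p\|\le[p]_{\tau'}$ for all $p\in V$. Then $X$ contains a point with $\Delta\le\tau'/4$. If moreover*
$$\{x\in X:\Delta(x)\le\tau'/4\}\subseteq S\subseteq\{x\in X:\Delta(x)\le\tau'\},$$
*then the norm updated with $S$ is valid at level $\tau'$.*

The constant $A$ is the same before and after the update, so errors do not accumulate over the rounds.

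**Theorem 1.** *Under Assumption 1 and deterministic feedback, there are $c>0$ and $n_0$, depending only on $(U,g,\kappa)$, such that HullOpt satisfies*
$$r_n\le e^{-cn}\qquad\text{for all }n\ge n_0.$$

### 3.3 Discussion for the deterministic feedback

**Comparison with SequOOL.** Bartlett et al. assume that $\Delta\le\nu\rho^h$ on the depth-$h$ cell containing a maximizer. They also assume that at most $C_0\rho^{-dh}$ cells of depth $h$ have supremum at least $f^\star-3\nu\rho^h$. Take dyadic squares in $[0,1]^2$, with coordinates $(u,w)$.

- For $\Delta=(u-\frac12)^2+(w-\frac12)^4$, the first condition forces $\rho\ge1/4$. The set $\{\Delta\le t\}$ has area of order $t^{3/4}$, so $d\ge1/4$.
- For the curved ridge $\Delta=|w-u^2|^{1/2}+|u-\frac12|$, it forces $\rho^2\ge1/2$. The area is of order $t^3$, so $d\ge1$.

The resulting guarantees are at best $\widetilde O(n^{-4})$ and $\widetilde O(n^{-1})$. Theorem 1 gives an exponential rate for both functions, and for any perturbation that changes $\Delta$ by a bounded factor.

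**Lower bound.** Theorem 3 below, with $P=\delta_0$, shows that no algorithm converges faster than exponentially under Assumption 1, even if it uses exact values.

## 4. Noisy optimization with adaptation to the noise law

### 4.1 The ScanHullOpt algorithm

Fix a reference point $x_0$, say the origin, and a confidence level $\delta\in(0,1)$. The choice $\delta=1/n$ leaves no parameter. Let $\ell=\log(32n^3/\delta)$.

Given $x$ and $M$, draw $M$ fresh observations at $x$ and $M$ at $x_0$. Let $\mu$ and $\mu_0$ be their empirical measures, and define
$$\mathcal C_M(x)=\Big\{u\in\mathbb R:\ \sup_I\big|\sqrt{\mu(I+u)}-\sqrt{\mu_0(I)}\big|\le4\sqrt{\ell/M}\Big\}.$$
The procedure $\mathrm{Estimate}(x,t)$ computes $\mathcal C_M(x)$ for $M=1,2,4,\dots$ until its diameter is at most $t$. It returns the infimum of this set, or $-\infty$ if the set is empty.

> **ScanHullOpt.** Use the runs, budgets, stopping rule and initial norms of HullOpt.
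>
> **For** $h=1,2,\dots$, with $\tau_h=2^{-h}$:
>
> 1. Choose a set $X$ consisting of one point from each cell.
> 2. For each $x\in X$, compute the score $L(x)=\mathrm{Estimate}(x,\tau_h/4)$.
> 3. Update the norm with $S=\{x\in X:L(x)\ge\max_XL-\tau_h/2\}$.
>
> **Output** the point with the highest score over all completed calls of all runs.

### 4.2 Analysis of ScanHullOpt

The proofs are in Appendices C to E.

**Lemma 4.** *For every law $P$, with probability at least $1-\delta$, each set $\mathcal C_M(x)$ computed within the budget has two properties. It contains $u_x=f(x)-f(x_0)$, and it lies in $(u_x-t,u_x+t)$ whenever $M>64\ell/\psi(t)$. On this event, $\mathrm{Estimate}(x,t)$ uses at most $2048\,\ell/\psi(t)$ evaluations, and each completed call returns a value in $[u_x-t,u_x]$.*

Every score is therefore a valid lower bound, including the scores from badly tuned runs. No cross-validation is needed.

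**Theorem 2.** *Under Assumption 1 there is a constant $C$, depending only on $(U,g,\kappa)$, with the following property. For every law $P$, every $\varepsilon\in(0,1/2]$ and every $n\ge2$ with*
$$n\ge C\,\Psi(\varepsilon)\log(n/\delta),$$
*ScanHullOpt has $r_n<\varepsilon$ with probability at least $1-\delta$.*

**Corollary 1.** *Let $\bar n=n/\log(n/\delta)$. Each bound below holds with probability at least $1-\delta$, provided it is at most $1/2$.*

- *For every $P$, if some interval of length $b$ has mass at least $1/2$, then $r_n\le C(b/\sqrt{\bar n}+e^{-c\bar n})$. These constants do not depend on $P$.*
- *If $P$ is supported in $[a,\infty)$ and $P([a,a+t))\ge c_0t^\alpha$ for $t\le1$, with $c_0,\alpha>0$, then $r_n\le C\bar n^{-1/\alpha}$. The same holds for a right endpoint.*
- *If $P$ has an atom, then $r_n\le Ce^{-c\bar n}$.*

We now compare with a learner that is told the noise law.

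**Theorem 3.** *There is a distribution over functions satisfying Assumption 1, with $U=\mathcal X$, $\kappa=25$ and envelopes $25|x^{(1)}-a|$ in the first coordinate, such that the following holds. For every $P$ and every $\varepsilon\in(0,1/2]$, any algorithm with $\Pr(r_n<\varepsilon)\ge3/4$ needs*
$$n\ge10^{-6}\,\mathcal H(\varepsilon),$$
*even if it is randomized and knows $P$.*

The distribution does not depend on $\varepsilon$. Allowing constants that depend on $f$ therefore cannot improve the order of the bound.

Call $P$ *$R$-regular* if it has a density $\pi$ with two properties:

1. The line splits into at most $R$ intervals on each of which $\pi$ is monotone.
2. For all $s\in\mathbb R$ and $z>1$, the set $\{\pi>z\,\pi(\cdot-s)\}$ is a union of at most $R$ intervals.

Every log-concave density is $2$-regular, by unimodality and the monotone likelihood ratio property. Every density defined by finitely many arithmetic operations, exponentials, logarithms and case distinctions is regular for some $R$. This follows from the o-minimality of the real exponential field (Wilkie, 1996), through the monotonicity and uniform finiteness theorems (van den Dries, 1998). Examples include all finite mixtures of Gaussian, Student, Gamma, Beta, Weibull, Pareto and log-normal laws.

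**Theorem 4.** *If $P$ is $R$-regular, then $\Psi(\varepsilon)\le C_R\,\mathcal H(\varepsilon)\log(e\mathcal H(\varepsilon))$. If $P$ has an atom, then $\Psi(\varepsilon)\le C_P\,\mathcal H(\varepsilon)$. In both cases, at fixed confidence, ScanHullOpt reaches accuracy $\varepsilon$ with*
$$O\big(\mathcal H(\varepsilon)\log^2\mathcal H(\varepsilon)\big)$$
*evaluations, against the lower bound $\Omega(\mathcal H(\varepsilon))$ of Theorem 3.*

### 4.3 Discussion for the stochastic feedback

**Adaptation to the noise law on a fixed partition.** The same scores can be used when $f$ has no elementary envelope. For each pair $W,M\le n$ of powers of two, spend at most $n/(1+\log_2n)^2$ evaluations on a search in the style of SequOOL. The search scores a cell by $\inf\mathcal C_M(x)$ at its representative point $x$. At each depth it opens the $W$ best scored cells, which means scoring their children. The output is the point with the highest score over all searches.

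**Proposition 1.** *Suppose that the two conditions recalled in Section 3.3 hold, on a partition with at most $K$ children per cell. For every $P$, with probability at least $1-\delta$, this procedure has $r_n\le2\nu\rho^h$ for every $h\ge1$ such that*
$$n\ge512\,KC_0\,\ell\,(1+\log_2n)^2\,\frac{h\rho^{-dh}}{\psi(\nu\rho^h)}.$$

For bounded i.i.d. noise this recovers the rates of StroquOOL up to logarithms. It improves them to $\widetilde O(n^{-1/(d+1)})$ for uniform noise. If $P$ has an atom, it gives the noiseless rates up to logarithms.

**Some restriction on $P$ is needed in Theorem 4.** Let $P$ be uniform on $T$ points drawn independently and uniformly from $[0,1]$. Then $H\equiv1$, so $\mathcal H(\varepsilon)=O(\log(1/\varepsilon))$. Averaged over $P$, however, $n$ noise variables are within total variation $n^2/T$ of i.i.d. uniform variables. Let $T\to\infty$ and apply Theorem 3 to uniform noise. It follows that a single algorithm succeeding with probability $4/5$ for all these laws needs $\Omega(1/\varepsilon)$ evaluations.

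**Limitations.** Our results count evaluations only. The constants depend on the envelope and can be extremely large, and we make no claim about practical performance. StroquOOL allows the noise law to vary with the query, whereas we require identically distributed noise. We do not determine the exact logarithmic factors, or the optimal adaptive rate for atomless laws that are not regular.

## References

- H. Attouch and J. Bolte. On the convergence of the proximal algorithm for nonsmooth functions involving analytic features. *Math. Program.*, 2009.
- A. Auger and N. Hansen. Linear convergence of comparison-based step-size adaptive randomized search via stability of Markov chains. *SIAM J. Optim.*, 2016.
- P. Bartlett, V. Gabillon and M. Valko. A simple parameter-free and adaptive approach to optimization under a minimal local smoothness assumption. *ALT*, 2019.
- E. Bierstone and P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
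- J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*. Springer, 1998.
- S. Boucheron, O. Bousquet and G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
- A. Bull. Adaptive-treed bandits. *Bernoulli*, 2015.
- S. Compton and G. Valiant. Attainability of two-point testing rates for finite-sample location estimation. Preprint, 2025.
- D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Ann. Statist.*, 1991.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.
- L. van den Dries and C. Miller. Geometric categories and o-minimal structures. *Duke Math. J.*, 1996.
- J.-B. Grill, M. Valko and R. Munos. Black-box optimization of noisy functions with unknown smoothness. *NeurIPS*, 2015.
- N. Hansen and A. Ostermeier. Completely derandomized self-adaptation in evolution strategies. *Evol. Comput.*, 2001.
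- K. Jamieson, R. Nowak and B. Recht. Query complexity of derivative-free optimization. *NeurIPS*, 2012.
- C. Malherbe, E. Contal and N. Vayatis. A ranking approach to global optimization. *ICML*, 2016.
- R. Munos. Optimistic optimization of a deterministic function without the knowledge of its smoothness. *NeurIPS*, 2011.
- A. Pensia, V. Jog and P.-L. Loh. Communication-constrained hypothesis testing: optimality, robustness, and reverse data processing inequalities. *IEEE Trans. Inf. Theory*, 2024.
- R. Sunkara and A. Tripathy. Adaptive partitioning schemes for optimistic optimization. *ICML*, 2025. arXiv:2610.04039.
- M. Valko, A. Carpentier and R. Munos. Stochastic simultaneous optimistic optimization. *ICML*, 2013.
- A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 1996.
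- D. Yudin and A. Nemirovski. Informational complexity and efficient methods for the solution of convex extremal problems. *Ekonomika i Mat. Metody*, 1976.

## Appendix A. Geometry of the envelope

We use the following standard facts. For F1 to F4, see Bochnak et al. (1998) and van den Dries (1998). For F5 and F6, see Bierstone and Milman (1988) and van den Dries and Miller (1996). "Subanalytic" means globally subanalytic.

- **F1.** Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. A semialgebraic family of nonempty sets has a semialgebraic selection.
- **F2.** A semialgebraic function on $(0,1)$ either vanishes near $0$, or is asymptotic to $ct^a$ as $t\to0$, with $c\ne0$ and $a\in\mathbb Q$.
- **F3.** The graph of a semialgebraic function lies in the zero set of a nonzero polynomial.
- **F4.** The number of connected components of a set defined by polynomial inequalities is bounded in terms of the dimension and the number and degrees of the polynomials.
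- **F5.** Semialgebraic maps are subanalytic, and so are restrictions of analytic maps to compact subanalytic sets. Subanalyticity is preserved by compositions, Boolean operations and projections. An infinite subanalytic subset of $\mathbb R$ contains an interval.
- **F6 (Łojasiewicz inequality).** Let $u,v$ be continuous subanalytic functions on a compact set, with $v=0$ wherever $u=0$. Then $|u|\ge c|v|^a$ for some $c,a>0$. In particular, such functions are Hölder continuous.

### Proof of Lemma 1

The set $Z=\{x\in U:g(x)=0\}$ is nonempty and subanalytic, and it consists of global maximizers of $f$. Among the boxes $B\subseteq U$ that meet $Z$, choose one with the fewest sides of positive length.

We claim that $B\cap Z$ is finite. Otherwise one of its coordinate projections is infinite, and so contains a rational number by F5. Fixing that coordinate gives a box that meets $Z$ and has fewer sides of positive length, a contradiction.

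Shrink $B$ so that $B\cap Z=\{x^\star\}$. By F6,
$$g(x)\ge c|x-x^\star|^a\quad\text{on }B.$$

Write $G_i=F_i\circ\dots\circ F_1$ and $u_i=G_i(x^\star)$, with $u_0=x^\star$. Let $\alpha\in(0,1]$ be a Hölder exponent for every $F_i$ near $u_{i-1}$. Replace each analytic $F_i$ by its Taylor polynomial of degree $T$ at $u_{i-1}$, and keep the semialgebraic maps. The resulting compositions $\tilde G_i$ are continuous and semialgebraic, and $|\tilde G_i(x)-u_i|=O(|x-x^\star|^{\alpha^i})$. Near $x^\star$,
$$|G_i-\tilde G_i|\le C|G_{i-1}-\tilde G_{i-1}|^\alpha+C|\tilde G_{i-1}-u_{i-1}|^T.$$
Induction gives $|G_i(x)-\tilde G_i(x)|=O(|x-x^\star|^{T\alpha^{i-1}})$.

Choose $T$ with $T\alpha^{r-1}>a$. On a smaller box containing $x^\star$ we then have $g/2\le\tilde G_r\le2g$. On that box, $2\tilde G_r$ is an envelope with ratio $4\kappa$. ∎

### Proof of Lemma 2

Ignore the coordinates that are constant on $U$. No nonzero element of $V$ vanishes on a nonempty relatively open subset of $U$. Every such subset therefore contains $m$ points with $\det(e_l(x_i))\ne0$. This applies to $\{g<t\}$, so each $N_t$ is a norm. Below we decrease $t_0$ and increase $\Lambda$ finitely many times.

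*Parts (b) and (d).* By F3 there is a nonzero polynomial $Q$ with $Q(x,g(x))=0$ on $U$. Let $k\ge1$ bound its degree, and put $Q_t=Q(\cdot,t)$. Then $Q_t$ vanishes on $\{g=t\}$, and $Q_t\neq0$ for all but finitely many $t$. For small $t$, the set
$$O_t=\{x\in U:\ g(x)<t,\ |Q_t(x)|>N_t(Q_t)/2\}$$
is thus nonempty and relatively open. By F1 we can select $\gamma_1(t),\dots,\gamma_m(t)\in O_t$ semialgebraically in $t$, with nonzero determinant. By F2 the absolute value of the determinant is at least $t^\beta$ for small $t$, for some $\beta\ge1$.

*Part (c).* Fix $i$. The germs at $0$ of the functions $p\circ\gamma_i$ form a finite-dimensional space. The polynomials with zero germ form a subspace of $V$. By considering a basis of that subspace, we may assume that they all vanish on $\gamma_i((0,t_0])$.

Each nonzero germ is bounded, so its exponent in F2 is nonnegative. Germs with distinct exponents are linearly independent, so only finitely many exponents $a_1<\dots<a_r$ occur. Choose germs $u_l\sim t^{a_l}$ in the space. They form a basis, because cancelling the leading term of a germ either raises its exponent or gives zero.

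As $t\to0$, we have $u_l(ts)/t^{a_l}\to s^{a_l}$ uniformly for $s\in[1/2,1]$. These limits are linearly independent. Hence there is $c>0$ such that, for all small $t$ and all coefficients $b_l$,
$$\sup_{t/2\le s\le t}\Big|\sum_lb_lu_l(s)\Big|\ge c\sum_l|b_l|t^{a_l}.$$
For $0<s\le t$ we also have $|u_l(s)|\le2s^{a_l}\le2t^{a_l}$. This proves (c) with $\Lambda\ge2/c$.

*Part (a).* Let $F(t)$ be the supremum of $|\det(e_l(x_i))|$ over $x_1,\dots,x_m\in\{g<t\}$. This function is positive and semialgebraic. By F2, $F(32\kappa t)\le C_1F(t)$ for small $t$.

Choose points $x_i\in\{g<t\}$ whose determinant has absolute value at least $F(t)/2$. By Cramer's rule, each $x$ with $g(x)<32\kappa t$ has weights $|w_i|\le2C_1$ such that $p(x)=\sum_iw_ip(x_i)$ for all $p\in V$. Thus $N_{32\kappa t}\le2mC_1N_t$.

Finally, with $t_0$ now fixed, the second inequality in (a) follows from the equivalence of norms on $V$. ∎

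## Appendix B. Regret analysis of HullOpt

For $\tau\in(0,\infty]$ and $s\in[\sigma(\tau)/2,\sigma(\tau)]$, Lemma 2(a) gives
$$[p]_{2\tau}\le\Lambda N_s(p)\le\Lambda[p]_\tau.\tag{3}$$
Indeed, if $\tau/4\le t_0$, then $s\ge\tau/8$, so $\Delta\le2\tau$ implies $g<32\kappa s$. Otherwise $s\ge t_0/2$, and we bound $[p]_{2\tau}$ by $\max_U|p|$. The second inequality in (3) holds because $g<s$ implies $\Delta\le\tau$.

### Proof of Lemma 3

Fix $i$ and $s\in[\sigma(\tau')/2,\sigma(\tau')]$, and write $\gamma=\gamma_i(s)$. Since $s\le\sigma(\tau)$, validity gives $|q_l(\gamma)|\le A$ for all $l$. So $\gamma$ lies in a cell $\Gamma$. For every $x\in\Gamma$, we apply (1), the hypothesis, (3) and Lemma 2(b), in this order:
$$|Q_s(x)-Q_s(\gamma)|\le\frac\theta A\|Q_s\|\le\frac{[Q_s]_{\tau'}}A\le\frac{N_s(Q_s)}2<|Q_s(\gamma)|.$$
Thus $Q_s$ has no zero in $\Gamma$, and so $g$ never equals $s$ on $\Gamma$. The cell is connected, $g$ is continuous and $g(\gamma)<s$. Therefore $g<s$ on all of $\Gamma$. The point $y\in X\cap\Gamma$ satisfies $\Delta(y)<s\le\tau'/4$, which proves the first claim.

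Now assume the condition on $S$. Then $y\in S$, and (1) gives
$$|p(\gamma_i(s))|\le|p(y)|+\theta\|p\|\le2\|p\|'.$$
This holds for all $s\in[\sigma(\tau')/2,\sigma(\tau')]$. Lemma 2(c) then gives $|p(\gamma_i(s))|\le2\Lambda\|p\|'\le A\|p\|'$ for all $0<s\le\sigma(\tau')$.

Finally, both terms in the definition of $\|p\|'$ are at most $[p]_{\tau'}$. So both conditions in (2) hold. ∎

### Proof of Theorem 1

Consider the good run. Let $\tau_h=f^\star-v$ after round $h$, with $\tau_0=\infty$. This sequence is nonincreasing. When $\tau_h$ is finite, it is the gap of an evaluated point. If it reaches zero we are done, so assume that it stays positive.

*The norm after round $h$ is valid at level $\tau_h$.* We argue by induction. Let $\|\cdot\|$ be the norm at the start of round $h$.

- If the list does not span, then $\tau_h=\tau_{h-1}$, and $\theta\|p\|\le[p]_{\tau_h}$ by validity.
- If it spans, then $\theta\|p\|\le\max_{l\le j}|p(x_l)|\le[p]_{\tau_h}$.

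In both cases $S$ contains every point of $X$ with $\Delta<\tau_h$, and no point with $\Delta>\tau_h$. So Lemma 3 applies.

*Each round at least doubles the volume of the unit ball of the norm.* By (1), $\|p\|'\le mA\|p\|$ for all $p$. By construction $S$ does not span, so some $p_0$ has $\|p_0\|=1$ and $\|p_0\|'=\theta$.

Measure volume in the coordinates of the Auerbach basis. The old ball lies in $[-1,1]^m$, so its volume is at most $2^m$. Since $\|p_0\|=1$, some coordinate of $p_0$, say the first, has absolute value at least $1/m$. The new ball contains $\pm p_0/\theta$ and $\pm q_l/(mA)$ for $l\ge2$. Its volume is therefore at least
$$\frac{2^m}{m!}\cdot\frac1{m\theta}\cdot\frac1{(mA)^{m-1}}=2^mA\ge2\cdot2^m.$$

*Conclusion.* Volume ratios do not depend on the coordinates, so we now use the basis $(e_l)$. Let $v_0>0$ be the volume of the initial ball, and put $s=\sigma(\tau_h)$. By (2), the ball after round $h$ lies in $\{p:|p(\gamma_i(s))|\le A\text{ for all }i\}$. Lemma 2(d) bounds the volume of this set, which gives
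$$2^hv_0\le(2A)^ms^{-\beta}.$$
Hence $\min\{\tau_h/4,t_0\}\le C2^{-h/\beta}$, and so $\tau_h\le4C2^{-h/\beta}$ for large $h$.

The good run never runs out of cells, by (2). If its index is $i^\star$, it completes at least $\lfloor n2^{-i^\star}/N\rfloor$ rounds. The theorem follows. ∎

## Appendix C. Regret analysis under noise

### Proof of Lemma 4

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron et al., 2005, Theorem 5.1). Let $\hat P$ be the empirical measure of $M$ i.i.d. draws from $P$. Consider a class of sets that has at most $G$ traces on any $2M$ points. Then, with probability at least $1-8Ge^{-\ell}$, every set $I$ in the class satisfies
$$|\hat P(I)-P(I)|\le2\sqrt{\max\{\hat P(I),P(I)\}\,\ell/M}.$$
This implies $|\sqrt{\hat P(I)}-\sqrt{P(I)}|\le2\sqrt{\ell/M}$. For intervals we can take $G=4M^2$.

Apply this to the noise in each batch, conditionally on the past. There are at most $n$ batches, each of size at most $n$. The total failure probability is at most $32n^3e^{-\ell}=\delta$.

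Outside the failure event, the triangle inequality shows that the supremum defining $\mathcal C_M(x)$ differs from $\lambda(u-u_x)$ by at most $4\sqrt{\ell/M}$, for every $u$. So $u_x\in\mathcal C_M(x)$, and every $u\in\mathcal C_M(x)$ has $\lambda(u-u_x)^2\le64\ell/M$. If $64\ell/M<\psi(t)$, this forces $|u-u_x|<t$.

Since $\psi(t/2)\ge\psi(t)/4$, the diameter is at most $t$ once $M>256\ell/\psi(t)$. The last value of $M$ is thus at most $512\ell/\psi(t)$, and the call uses fewer than $4M$ evaluations in total. ∎

### Proof of Theorem 2

Work on the event of Lemma 4, and let $u^\star=f^\star-f(x_0)$. We show by induction that the norm of the good run is valid at level $\tau_h=2^{-h}$ after round $h$.

At the start of round $h$ we have $\|p\|\le\Lambda[p]_{\tau_h}$. For $h\ge2$ this follows from validity at level $2\tau_h$ and (3). For $h=1$ it follows from the second inequality of Lemma 2(a). Since $\theta\le1/A\le1/\Lambda$, the hypothesis of Lemma 3 holds with $\tau'=\tau_h$. In particular, $X$ contains a point with $\Delta\le\tau_h/4$.

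Every such point has score at least $u^\star-\tau_h/2$, and no score exceeds $u^\star$. Hence all these points belong to $S$, and $\max_XL\ge u^\star-\tau_h/2$. Conversely, each $x\in S$ satisfies $u_x\ge L(x)\ge u^\star-\tau_h$, so $\Delta(x)\le\tau_h$. Lemma 3 completes the induction.

Scores from all runs are lower bounds. Once the good run has completed round $h$, the output therefore has regret at most $\tau_h/2$. Let $h$ be the largest integer with $2^{-h}\ge\varepsilon$, so that $\tau_h/2<\varepsilon$. The first $h$ rounds cost at most
$$N\sum_{j=1}^h\frac{2048\,\ell}{\psi(2^{-j}/4)}\le2^{15}N\ell\,\Psi(\varepsilon)$$
evaluations. The good run receives $\lfloor n2^{-i^\star}\rfloor$ evaluations, and $\ell\le8\log(n/\delta)$. This proves the theorem. ∎

### Proof of Corollary 1

We bound $\psi$ in each case. Since $\lambda$ is even, it suffices to consider shifts $s\ge t$.

*General law.* An interval of length $b$ is covered by $\lfloor b/t\rfloor+1$ intervals of the form $[y,y+t)$. One of them has mass at least $t/(2(b+t))$. Taking $I=(-\infty,y)$ gives $\lambda(s)\ge t/(4(b+t))$. Thus $\Psi(\varepsilon)=O(\log(1/\varepsilon)+b^2/\varepsilon^2)$.

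*Endpoint.* Taking $I=(-\infty,a)$ gives $\psi(t)\ge c_0t^\alpha$. Thus $\Psi(\varepsilon)=O(\varepsilon^{-\alpha})$.

*Atom.* Let $w$ be the largest mass of an atom, and let $a$ be the rightmost atom of that mass. Let $w'<w$ be the next largest atomic mass, or $0$ if there is none. Taking $I=\{a\}$ gives $\psi(t)\ge(\sqrt w-\sqrt{w'})^2$ for all $t>0$. Thus $\Psi(\varepsilon)=O(\log(1/\varepsilon))$.

Solving the condition of Theorem 2 for $\varepsilon$ gives the three bounds. ∎

### Proof of Proposition 1

Put $t=\nu\rho^h$. Consider the search whose parameters satisfy
$$64\ell/\psi(t)<M\le128\ell/\psi(t),\qquad C_0\rho^{-dh}\le W<2C_0\rho^{-dh}.$$
On the event of Lemma 4, its scores lie in $[u_x-t,u_x]$.

Suppose that the optimal cell of depth $j\le h$ has been scored. Its score is at least $u^\star-2\nu\rho^j$. Any cell of that depth with at least this score contains a point with $\Delta\le2\nu\rho^j$. There are at most $W$ such cells, counting the optimal one, so the optimal cell is selected for opening.

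By induction, the optimal cell of depth $h$ is scored within $2MKWh$ evaluations. This fits in the budget of the search. The output has a score at least as high, so $r_n\le2\nu\rho^h$. ∎

## Appendix D. Proof of Theorem 3

The functions depend only on the first coordinate, so we take $D=1$. Let $I_0=[0,1]$. Call the second and fourth closed fifths of an interval its *children*. Let $I_{j+1}$ be a uniformly random child of $I_j$, and let $a$ be the common point of all the $I_j$. Define
$$f(a)=0,\qquad f=-5^{-j}\ \text{ on }I_j\setminus I_{j+1}.$$
On $I_j\setminus I_{j+1}$ we have $5^{-j-2}\le|x-a|\le5^{-j}$. Hence $|x-a|\le\Delta(x)\le25|x-a|$, as required.

Fix $j$ with $5^{-j}\ge\varepsilon$. Let $T_j$ be the number of evaluations in the child of $I_j$ other than $I_{j+1}$. Write $H_j=H(5^{-j})$ and $M=\lfloor1/(128H_j^2)\rfloor$.

Extend the algorithm by $M+1$ fictitious evaluations at its output. Consider its first $M+1$ queries in the two children of $I_j$. Let $\hat I$ be the child that receives more of them. If there is a tie, or there are too few such queries, let $\hat I$ be the left child. Then $\hat I$ is determined by a stopped transcript that contains at most $M$ responses from the two children.

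Let $f_0$ agree with $f$ outside $I_j$ and equal $-5^{-j}$ on $I_j$. When the algorithm runs on $f_0$, the choice of $I_{j+1}$ is independent of $\hat I$ given $I_j$. So $\hat I\ne I_{j+1}$ with probability $1/2$.

The functions $f$ and $f_0$ differ only inside the children, and by at most $5^{-j}$. The two laws of a response from the children thus have Hellinger affinity at least $1-H_j^2$. Every other response has affinity $1$. By backward induction over the evaluations, the two stopped transcripts have affinity at least $(1-H_j^2)^M$. Their total variation distance is therefore at most $\sqrt{2M}\,H_j\le1/8$. Under $f$, we conclude that $\Pr(\hat I\ne I_{j+1})\ge3/8$.

With probability at least $1/8$, we have both $\hat I\ne I_{j+1}$ and $r_n<\varepsilon$. On this event the output lies in $I_{j+1}$. So at least $M+1$ queries fall in the children, and none of the fictitious ones falls in the wrong child. It follows that $T_j\ge(M+1)/2$ on this event, and
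$$\mathbb E\,T_j\ge\frac1{2048\,H(5^{-j})^2}.$$
The wrong children at different levels are disjoint, so $n\ge\sum_j\mathbb E\,T_j$.

To finish, map each $h$ with $2^{-h}\ge\varepsilon$ to the largest $j$ with $5^{-j}\ge2^{-h}$. Each $j$ has at most three preimages, and $H(5^{-j})\le5H(2^{-h})$. Hence $n\ge\mathcal H(\varepsilon)/(75\cdot2048)\ge10^{-6}\,\mathcal H(\varepsilon)$. ∎

## Appendix E. Proof of Theorem 4

If $P$ has an atom, then $\psi$ is bounded below, as shown in the proof of Corollary 1. Since $H\le1$, the claim follows. Now let $P$ be $R$-regular, with density $\pi$.

*Step 1: larger shifts are not much harder to detect.* Let $q=\sqrt\pi$ and $0<s\le t$, and put $e(y)=|q(y+t)-q(y)|$. The density has at most $R-1$ breakpoints. So for each $y$, one of the windows $[y+it,y+(i+1)t]$ with $0\le i\le2R-2$ contains none of them.

On that window $q$ is monotone, which gives $|q(y+it+s)-q(y+it)|\le e(y+it)$. Moving from $y$ and from $y+s$ to this window in steps of length $t$, we obtain
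$$|q(y+s)-q(y)|\le\sum_{l=0}^{2R-2}\big(e(y+lt)+e(y+s+lt)\big).$$
Taking $L^2$ norms yields $\mathsf h(s)\le4R\,\mathsf h(t)$.

*Step 2: a single interval detects a shift.* This is a version of the known fact that thresholding a likelihood ratio loses only a logarithm of the squared Hellinger distance (Pensia et al., 2024; see also Compton and Valiant, 2025).

Fix $s\ne0$ and let $\pi'=\pi(\cdot-s)$. Exchanging the two densities if necessary, which amounts to replacing $s$ by $-s$, we may assume that
$$\int_{\pi>\pi'}\big(\sqrt\pi-\sqrt{\pi'}\big)^2\ge\mathsf h(s)^2.$$
Put $Z=(1-\sqrt{\pi'/\pi})_+$ on $\{\pi>0\}$, and $w=\sup_{0<u<1}u^2P(Z>u)$. Then
$$\mathsf h(s)^2\le\mathbb E_PZ^2\le\int_0^12u\min\{1,w/u^2\}\,du=w\log(e/w).$$

The set $\{Z>u\}=\{\pi>(1-u)^{-2}\pi'\}$ is a union of at most $R$ intervals. One of them, $I$, has $P(I)\ge P(Z>u)/R$. It also has $P_s(I)\le(1-u)^2P(I)$. Hence $\lambda(s)^2\ge u^2P(Z>u)/R$ for every $u$, that is, $w\le R\lambda(s)^2$. Since $x\log(e/x)$ increases on $(0,1]$ and $\log(e/x)$ decreases, we get
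$$\mathsf h(s)^2\le R\,\lambda(s)^2\log\big(e/\lambda(s)^2\big).$$

*Step 3: summation.* Step 1 gives $H(t)\le4R\,\mathsf h(s)$ for all $|s|\ge t$. We combine this with Step 2 and take the infimum over $s$:
$$H(t)^2\le16R^3\,\psi(t)\log(e/\psi(t)).$$
Since $x\log(e/x)\le2\sqrt x$ on $(0,1]$, this implies $\psi(t)\ge(H(t)^2/(32R^3))^2$. Substituting this bound into the logarithm gives
$$\frac1{\psi(t)}\le C_R\,\frac{\log(e/H(t)^2)}{H(t)^2}.$$
Each term $H(2^{-h})^{-2}$ of $\mathcal H(\varepsilon)$ is at most $\mathcal H(\varepsilon)$. Summing over $h$ proves the bound on $\Psi$. The last statement of the theorem follows from Theorem 2. ∎
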